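\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{An Optimal Deterministic Two-Machine Algorithm and Small-Error Bounds for Non-preemptive Makespan Scheduling with Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-preemptive non-clairvoyant makespan minimization on $m$ identical machines when each processing time is predicted within a known factor $\alpha$. For two machines we determine the optimal deterministic competitive ratio for every $\alpha$. For small errors it equals $1+(\alpha^4-1)/(3\alpha^2)$, whereas following a schedule that is optimal for the predictions guarantees $\alpha^2$. As $\alpha\to1$, a deterministic algorithm can therefore avoid one third of the loss $\alpha^2-1$ on two machines. We show that in the same limit it can avoid none of this loss on three or more machines, and that a randomized algorithm can avoid a fraction $2^{-\Theta(m)}$. For all $m$ and $\alpha$ we also give a polynomial-time algorithm within any fixed additive constant of the optimal deterministic ratio.
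\end{abstract}

\section{Introduction}

Algorithms with prediction use estimates of unknown data to overcome the lower bounds of online computation \cite{MV22}. Since estimates are never exact, the basic question about such a problem is how the best achievable competitive ratio grows with the error. The question matters most for small errors, where the predictions are good enough to plan with.

We consider this question for non-clairvoyant makespan scheduling. A set $\mathcal J=\{J_1,\dots,J_n\}$ of jobs, all present at time zero, must be processed without preemption on identical machines $M_1,\dots,M_m$, where $m\ge2$. The algorithm receives a predicted processing time $q_j>0$ for each job in advance. It learns the actual processing time $p_j$ only when $J_j$ ends. Its makespan is compared with the optimal makespan for the actual processing times.

An instance has {\it error} at most $\alpha$ if $q_j/\alpha\le p_j\le\alpha q_j$ for all $j$. Let $\rho_m(\alpha)$ be the infimum of the competitive ratios of deterministic algorithms on these instances. Let $\tilde\rho_m(\alpha)$ be the corresponding value for randomized algorithms against an oblivious adversary. Algorithms may leave machines idle and, unless stated otherwise, they know $\alpha$.

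Without prediction, List Scheduling (LS) has the optimal deterministic ratio $2-\frac1m$ \cite{Graham66,SWW95}. With prediction, following an assignment that is optimal for the $q_j$ gives the folklore bound $\alpha^2$. Bampis et al.\ \cite{BKLP23} introduced the problem and the algorithm Longest Predicted Processing Time (LPPT). They proved that
\begin{equation}\label{eq:known}
\rho_m(\alpha)\ge\left\{\begin{aligned}
&\frac{1+\alpha^2}{2},&&\alpha^2\le2,\\
&1+\frac1{\lfloor\alpha^2\rfloor}\left\lfloor\frac{\lfloor\alpha^2\rfloor(m-1)}m\right\rfloor,\quad&&\alpha^2\ge2.
\end{aligned}\right.
\end{equation}
Chen and Tan \cite{CT25} raised the lower bound for $\alpha^2>2$ and found the exact ratio of LPPT on two and three machines. On two machines, LPPT is optimal for $\alpha^2\ge\sqrt2$. For smaller errors its ratio is $\frac{4+3\alpha^2}{4+2\alpha^2}$, which tends to $\frac76$ as $\alpha\to1$. These results leave the optimal ratio for small errors open for every $m$.

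We solve the deterministic two-machine problem completely. In Section 2 we prove that
\begin{equation}\label{eq:main}
\rho_2(\alpha)=\left\{\begin{aligned}
&1+\frac{\alpha^4-1}{3\alpha^2},&&1\le\alpha^2\le\frac{1+\sqrt7}3,\\
&1+\frac{\alpha^4}{6\alpha^2+4},\quad&&\frac{1+\sqrt7}3\le\alpha^2\le\frac{1+\sqrt{17}}4,\\
&\frac{1+\alpha^2}2,&&\frac{1+\sqrt{17}}4\le\alpha^2\le2,\\
&\frac32,&&\alpha^2\ge2.
\end{aligned}\right.
\end{equation}
Thus none of the earlier bounds is tight for small errors. The optimal algorithm prepares two assignments, first processes the jobs on which they agree, and then chooses between them. On the first range, the optimal ratio can be attained without knowing $\alpha$.

In Section 3 we show that two machines are exceptional. We prove that $\rho_3(\alpha)=\alpha^2-O((\alpha^2-1)^2)$ as $\alpha\to1$, and that $\rho_m(\alpha)=\alpha^2$ for $m\ge4$ and $\alpha^2\le\frac{28}{27}$. For $m\ge3$ we do not obtain a closed form for all $\alpha$. We give instead a polynomial-time algorithm of ratio at most $\rho_m(\alpha)+\delta$ for all $m$ and $\alpha$ and any fixed $\delta>0$. In Section 4 we show that randomization helps, but by an exponentially small amount:
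$$\tilde\rho_m(\alpha)=\alpha^2-2^{-\Theta(m)}(\alpha^2-1)$$
for $m\ge4$ and all $\alpha>1$ below an explicit threshold depending on $m$.

Equal predictions are closely related to semi-online scheduling with tightly grouped processing times \cite{HZ99,HD05}. If the processing times differ by a factor of at most $\alpha^2\le2$, then LS has ratio $\frac{1+\alpha^2}2$ on two machines \cite{HZ99}. By (\ref{eq:main}), unequal predictions are strictly harder when $1<\alpha^2<\frac{1+\sqrt{17}}4$. Zhao and Zomaya \cite{ZZ26} bound the makespan on identical machines under a refined notion of smoothness. Other work treats uniform machines \cite{ZLZ22}, predicted orders of the jobs \cite{XCT26}, and completion time objectives \cite{PSK18,AC26}. Scheduling a few large jobs carefully and the others by LS goes back to Graham \cite{Graham69}. The idea of approximating an optimal competitive ratio is due to G\"unther et al.\ \cite{GMMW12}; see \cite{CYZ13} for online makespan scheduling over a list.

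\section{Scheduling on Two Machines}

Throughout the paper we put $r=\alpha^2$ and divide the predictions by $\alpha$, so that $q_j\le p_j\le rq_j$. The case $r=1$ is the offline problem, so we assume $r>1$. For a set $S$ of jobs, $q(S)$ and $p(S)$ denote its predicted and actual total processing times. We write $h$ and $T$ for the optimal makespans under $q$ and $p$, respectively. Note that $h\le T$. In particular, an optimal assignment for $q$ has actual makespan at most $rT$.

We begin with a lower bound that uses six jobs.

\begin{theorem}\label{thm:lb2}
For $1<\alpha^2\le\sqrt2$, every deterministic algorithm on two machines has competitive ratio at least
$$1+\min\left\{\frac{\alpha^4-1}{3\alpha^2},\ \frac{\alpha^4}{6\alpha^2+4}\right\}.$$
\end{theorem}

\begin{proof}
Let
$$b=\min\left\{\frac{2r-1}{2-r},\,1+\frac1r\right\},\qquad\lambda=\frac{(2-r)b-1}2,\qquad\Delta=\frac{rb-1}2.$$
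Then $b\ge r$, $0\le\lambda\le r-1$, $\Delta-\lambda=(r-1)b$ and $\Delta+\lambda=b-1$. The instance has three large jobs with prediction $b$ and three unit jobs with prediction $1$.

The adversary fixes the {\it excess} $p_j-q_j$ of a job when it starts, ordering simultaneous starts arbitrarily. It applies the following rules until the jobs started on some machine have total length at least $\Gamma=2b+1+\Delta$.
\begin{itemize}
\item[(a)] The first unit job on a machine gets excess $\lambda$ if the machine has at most one large job so far.
\item[(b)] The second large job on a machine gets excess $\Delta-\lambda$ if the machine already has a unit job, and $\Delta-(r-1)$ otherwise.
\item[(c)] A unit job gets excess $r-1$ if it is the first unit job on a machine with two large jobs, or the third unit job on its machine.
\end{itemize}
All other jobs get excess zero. Every excess lies in $[0,(r-1)q_j]$.

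Some machine reaches $\Gamma$. Indeed, a machine with two large jobs and a unit job does so, in whichever order it starts them. A machine that begins with three large jobs has load $3b+\Delta-(r-1)\ge\Gamma$. In the only remaining case, some machine has one large job and three unit jobs. Its load is $b+2+r+\lambda$, which is at least $\Gamma=b+1+rb+\lambda$ because $rb\le r+1$.

We claim that at most one large job and two unit jobs have positive excess, and that the total excess is at most $\Delta+\lambda$. If (c) is never applied, the total is at most $2\lambda+(\Delta-\lambda)$. If (c) is applied after two large jobs, that machine has excess $\Delta$ and the rules stop, while only (a) can have been applied on the other machine. If (c) is applied to a third unit job, the unit jobs have total excess $\lambda+r-1$. Rule (b) is then never applied on their machine: an earlier application would have led to $\Gamma$ before the third unit job, and afterwards one large job suffices to reach $\Gamma$. So the large jobs have excess at most $\Delta-(r-1)$. This proves the claim.

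Put two large jobs and one unit job without excess on one machine. Its load is $2b+1$, and the other load is at most $b+2+\Delta+\lambda=2b+1$. The ratio is therefore at least $1+\frac{rb-1}{4b+2}$. This expression increases with $b$, and the two candidates for $b$ give the two stated values.
\end{proof}

We now describe the two-stage schedules on which our algorithm is based. Scale the instance so that $h=1$, and fix a partition $(A,B)$ of the jobs with $q(B)\le q(A)=1$. Call a set $C$ of jobs {\it heavy} if $q(C)\ge1$. Every partition into two sets contains a heavy set. For a heavy set $C$, put
$$X=A\cap C,\qquad Y=A\setminus C,\qquad Z=C\setminus A,\qquad W=\mathcal J\setminus(A\cup C).$$
The {\it two-stage schedule of $(A,C)$} processes $Y$ on $M_1$ and $Z$ on $M_2$. The machine that finishes first continues with $X$, and the other continues with $W$. Ties are broken arbitrarily.

Given $\theta\ge0$, call a heavy set $C$ {\it safe} if
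$$\min\{p(A),p(C)\}\le(1+\theta)T$$
for every $p$ with $q_j\le p_j\le rq_j$, where $T$ is the optimal makespan under that $p$.

\begin{lemma}\label{lem:stage}
If $\theta\ge\frac{r-1}{r+1}$ and $C$ is safe, then the two-stage schedule of $(A,C)$ has makespan at most $(1+\theta)T$.
\end{lemma}

\begin{proof}
The machine that takes $X$ has load $\min\{p(A),p(C)\}$. The other machine processes the complement $S$ of a heavy set. Hence $p(S)\le rq(S)\le r\,p(\mathcal J\setminus S)$, and so $p(S)\le\frac r{r+1}p(\mathcal J)\le\frac{2r}{r+1}T$.
\end{proof}

For $1<r\le2$, let $1+\theta$ be the right-hand side of (\ref{eq:main}), and let $\mu=2\theta/r$.

\medskip
\noindent{\bf Algorithm DC} (Deferred Choice)

1. Compute the optimal predicted makespan $h_0$ of the $2\lceil1/\mu\rceil$ jobs with the largest predictions, or of all jobs if there are fewer. Call $J_j$ {\it small} if $q_j\le\mu h_0$, and {\it big} otherwise.

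2. For the instance formed by the big jobs alone, find the partition $(A,B)$ and a safe set $C$. Run the two-stage schedule of $(A,C)$.

3. A machine that has finished its big jobs processes unstarted small jobs, one after another, until none is left.

\medskip
The main task is to show that a safe set exists. For sets $U$ and $V$, define
$$g(U,V)=r\,q(U\setminus V)-q(V\setminus U)=(r-1)q(U\setminus V)-\bigl(q(V)-q(U)\bigr).$$
Then $p(U)-p(V)\le g(U,V)$. Writing $x,y,z,w$ for $q(X),q(Y),q(Z),q(W)$, we also have
\begin{equation}\label{eq:sum}
p(A)+p(C)=p(\mathcal J)+p(X)-p(W)\le p(\mathcal J)+rx-w.
\end{equation}
The next lemma says that any set which could beat $A$ by too much is a good second choice.

\begin{lemma}\label{lem:first}
Let $r>1$ and $\theta=\frac{r^2-1}{3r}$. If $g(A,E)\le\theta$ for every heavy set $E$, then every heavy set is safe. Moreover, every heavy set $C$ with $g(A,C)>\theta$ is safe.
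\end{lemma}

\begin{proof}
Fix $p$, and let $E$ be a heavy set of an optimal partition for $p$. Under the first hypothesis, $p(A)\le p(E)+\theta\le(1+\theta)T$.

Now suppose that $g(A,C)>\theta$, and let $\ell=q(B)$. The complement of $E$ has predicted load at most $\ell$. Hence
$$p(\mathcal J)-\ell\le T+\min\{T,r\ell\}-\ell\le\left(2-\frac1r\right)T.$$
Also $rx-w=r(1-y)-(\ell-z)=r-\ell-g(A,C)$. Since $T\ge1$ and $r-\frac1r=3\theta$, inequality (\ref{eq:sum}) gives
$$p(A)+p(C)\le\left(2-\frac1r\right)T+(r-\theta)T=2(1+\theta)T.$$
Thus $C$ is safe.
\end{proof}

For the second and third ranges of (\ref{eq:main}), we use the fact that the small jobs have been removed.

\begin{lemma}\label{lem:second}
Let $1<r\le2$, $\theta=\max\left\{\frac{r^2}{6r+4},\frac{r-1}2\right\}$ and $\mu=2\theta/r$. If $h=1$ and $q_j>\mu$ for all $j$, then some heavy set is safe.
\end{lemma}

\begin{proof}
We have $\mu\ge\frac r{3r+2}>\frac15$. Since $\theta\ge\frac{r-1}2$, for every $u>0$,
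\begin{equation}\label{eq:far}
q(U)\le q(V)\ \text{ and }\ g(U,V)>\theta u\quad\Longrightarrow\quad q(U\setminus V)>\frac u2.
\end{equation}

Suppose that no heavy set is safe. As $A$ is not safe, some heavy set $C$ has $g(A,C)>\theta$. Choose such a set with $q(C)$ minimum. As $C$ is not safe, there is a vector $p$ with $p(A),p(C)>(1+\theta)T$. Let $E$ be a heavy set of an optimal partition for $p$. Both $g(A,E)$ and $g(C,E)$ exceed $\theta T$, so the choice of $C$ gives $1\le q(C)\le q(E)\le T$. By (\ref{eq:far}),
\begin{equation}\label{eq:three}
x<\frac12,\qquad q(A\setminus E)>\frac T2,\qquad q(C\setminus E)>\frac T2.
\end{equation}
In particular, $q(A\cap E)<\frac12$ and $q(C\cap E)<\frac12q(E)$. From (\ref{eq:sum}) and $p(\mathcal J)\le2T$ we get
\begin{equation}\label{eq:w}
w<rx-2\theta=r(x-\mu).
\end{equation}
For $S\in\{X,Y,Z,W\}$, write $S_1=S\cap E$ and $S_0=S\setminus E$.

\medskip
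{\it Step 1: the sets $X_0,X_1,Y_0,Y_1,Z_0,Z_1,W_1$ are nonempty.}
By (\ref{eq:three}), neither $A\setminus E$ nor $C\setminus E$ is contained in $X$, so $Y_0,Z_0\ne\emptyset$. Since $q(A\cap E)+q(C\cap E)<q(E)$, we have $W_1\ne\emptyset$. By (\ref{eq:w}), $w<\frac r2-(r-1)<\frac12$. On the other hand,
$$q(Z_1\cup W_1)\ge q(A\setminus E)>\frac12,\qquad q(Y_1\cup W_1)\ge q(C\setminus E)>\frac12.$$
Thus $Y_1,Z_1\ne\emptyset$.

Since $w>\mu$, inequality (\ref{eq:w}) gives $x>\frac{r+1}r\mu\ge\frac{1-\mu}2$. If $X_0=\emptyset$, then $x+q(Y_1)=q(A\cap E)<\frac12$, so $x<\frac12-\mu$, a contradiction. If $X_1=\emptyset$, then $q(E)\ge q(C)$ gives $q(Y_1)+w\ge x+q(Z_0)$. As $q(Y_1)=1-x-q(Y_0)$, this yields $w>2x+2\mu-1$. Together with (\ref{eq:w}), we obtain
$$(2-r)\frac{1-\mu}2\le(2-r)x<1-(2+r)\mu.$$
This means that $\mu<\frac r{3r+2}$, again a contradiction.

\medskip
{\it Step 2: there are seven jobs, and $A$ consists of the four smallest.}
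Since $\mu>\frac15$, Step 1 shows that $A$ has exactly four jobs. Hence $\frac{r-1}r\le\mu<\frac14$ and $r<\frac43$. In this range $\mu\ge\frac r{3r+2}\ge\frac{2r}{8+3r}$. Using $g(A,C)>\theta$ and (\ref{eq:w}), we find
$$q(B)=z+w<(ry-\theta)+(rx-2\theta)=r-\frac{3r\mu}2\le4\mu.$$
So $B$ has exactly three jobs. Suppose that a job of $B$ had a smaller prediction than a job of $A$. Exchanging them would bring the predicted load of $A$ below $1$, and would leave that of $B$ below $4\mu+(1-3\mu)-\mu=1$. This contradicts $h=1$.

\medskip
{\it Step 3: another heavy set is safe.}
Denote the jobs and their predictions by
$$X_1=\{t\},\ X_0=\{a\},\ Y_1=\{b\},\ Y_0=\{f\},\ Z_1=\{c\},\ Z_0=\{d\},\ W=\{w\}.$$
Thus $A=\{t,a,b,f\}$, $C=\{t,a,c,d\}$ and $E=\{t,b,c,w\}$. Let
$$D=(2c+d+w)-(a+b+2f),\qquad s=\min\{a,b,f\}.$$
By Step 2, $D$ is a sum of four nonnegative differences, however its terms are paired. Hence every job has prediction at most $s+D$, and $D\ge2f-a-b$. Adding $g(A,C)>\theta$ and $g(A,E)>\theta$ gives
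\begin{equation}\label{eq:D}
0\le D<(r-1)(a+b+2f-1)=(r-1)(f-t).
\end{equation}
It follows that $2f-a-b<f-t$, that is, $t+f<a+b$. Therefore $t+f<\frac12$. We already know that $t+a=x<\frac12$ and $t+b=q(A\cap E)<\frac12$.

The set $C'=\{t,c,d,w\}$ is heavy by Step 2. Since it is not safe, there is a vector $p'$, with optimal makespan $T'$, such that $p'(A),p'(C')>(1+\theta)T'$. An optimal partition for $p'$ has a set $E'$ with at least four jobs, and $E'$ is heavy by Step 2. By (\ref{eq:far}), $q(A\setminus E')>\frac12$. So $E'$ contains at most one of $a,b,f$. It does not contain all of $C'$, because $p'(C')>T'$. Hence $E'$ consists of three jobs of $C'$ and one of $a,b,f$.

Finally, $f-t=1-2t-a-b<1-2\mu-2s$. Using (\ref{eq:D}) and $s,\mu>\frac15$, we obtain
\begin{align*}
\theta<g(C',E')\le r(s+D)-s&<(r-1)\bigl(s+r(1-2\mu-2s)\bigr)\\
&<(r-1)\frac{1+r}5<\frac{r-1}2.
\end{align*}
This contradicts the definition of $\theta$.
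\end{proof}

\begin{theorem}\label{thm:two}
The optimal deterministic competitive ratio on two machines is given by (\ref{eq:main}) for every $\alpha\ge1$. The algorithm DC is optimal when $1<\alpha^2\le2$, and it uses $O(n)$ arithmetic operations for each fixed $\alpha$.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{thm:lb2} and (\ref{eq:known}). For $r\ge2$, LS attains $\frac32$.

Let $1<r\le2$. If there are at least $2\lceil1/\mu\rceil$ jobs, then $h_0$ is at least $\lceil1/\mu\rceil$ times the smallest prediction selected in Step 1. So all big jobs are among the selected ones, and their optimal predicted makespan is at most $h_0\le T$. A safe set therefore exists, by Lemma \ref{lem:first} if $r\le\frac{1+\sqrt7}3$ and by Lemma \ref{lem:second} otherwise. By Lemma \ref{lem:stage}, all big jobs end by time $(1+\theta)T$. Both machines are busy until a small job $J_j$ starts, so it ends by time
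$$\frac{p(\mathcal J)+p_j}2\le T+\frac{r\mu h_0}2\le(1+\theta)T.$$

For fixed $\alpha$, only a bounded number of jobs is selected. A heavy set $C$ is unsafe exactly when some partition $(E,F)$ of the big jobs and some admissible $p$ satisfy $\min\{p(A),p(C)\}>(1+\theta)\max\{p(E),p(F)\}$. Hence a safe set can be found by solving a bounded number of linear programs of bounded size.
\end{proof}

\begin{corollary}
There is a deterministic two-machine algorithm that does not know $\alpha$ and has competitive ratio at most $1+\frac{\alpha^4-1}{3\alpha^2}$ for every $\alpha$. It is simultaneously optimal for all $\alpha^2\le\frac{1+\sqrt7}3$.
\end{corollary}

\begin{proof}
Consider the whole instance. For a heavy set $C$, the function $g(A,C)-\frac{r^2-1}{3r}$ is convex in $r$ and nonpositive at $r=1$. So on $[1,\infty)$ it is positive exactly on an interval $(r_C,\infty)$, where possibly $r_C=\infty$. By enumeration, choose $C$ with $r_C$ minimum, and run the two-stage schedule of $(A,C)$. This choice depends neither on $\alpha$ nor on the scale of the predictions. The set $C$ is safe by the first part of Lemma \ref{lem:first} if $r\le r_C$, and by the second part if $r>r_C$. Lemma \ref{lem:stage} completes the proof.
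\end{proof}

\section{Scheduling on Three or More Machines}

This section shows that, on three or more machines, a deterministic algorithm gains little or nothing from its observations when the error is small. All remaining lower bounds use one adversary.

Suppose that some of the jobs are divided into two or more {\it types} of three jobs each. A machine is {\it mixed} if it receives exactly one job of each type, possibly together with untyped jobs. An assignment is {\it regular} if the following conditions hold:
\begin{itemize}
\item[(i)] some machine is mixed;
\item[(ii)] every machine that is not mixed carries at most one type;
\item[(iii)] each type occurs on at most one machine that is not mixed.
\end{itemize}
To {\it stretch} $J_j$ means to set $p_j=rq_j$. All other jobs have $p_j=q_j$.

\begin{lemma}\label{lem:adv}
There is a rule that decides whether to stretch each typed job when it starts, using only the sequence of starts so far, and has the following properties. It stretches at most two jobs of each type. If the final assignment is regular, then all typed jobs of some mixed machine are stretched.
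\end{lemma}

\begin{proof}
Ignore the untyped jobs. The rule watches some machines, initially none, until it selects a target machine.
\begin{enumerate}
\item If a machine starts its first job before a pair has been formed or a target selected, stretch the job and watch the machine. If another watched machine began with the same type, the two machines form the {\it pair}. From then on only these two are watched.
\item The first watched machine to start a second job whose type differs from that of its first job becomes the {\it target}. Beginning with this job, stretch the first job of each new type on the target.
\end{enumerate}
No other job is stretched.

Step 1 stretches at most one job of each type, except for two jobs of the pair's type. Step 2 stretches at most one job of each type, and none of the target's first type. If there is a pair, the target belongs to it. This proves the first property.

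Suppose that the final assignment is regular and that no target is selected. If no pair is formed, every machine is watched from its first job on, and one of them is mixed by (i). If a pair is formed, one of its machines is mixed by (iii). In both cases a watched mixed machine triggers Step 2, a contradiction. So there is a target. It is mixed by (ii), and all its typed jobs are stretched.
\end{proof}

\begin{theorem}\label{thm:det}
If $\alpha^2\le\frac{17}{16}$, then
$$\alpha^2-\frac{3(\alpha^2-1)^2}{\alpha^2}\le\rho_3(\alpha)\le\alpha^2.$$
If $m\ge4$ and $\alpha^2\le\frac{28}{27}$, then $\rho_m(\alpha)=\alpha^2$.
\end{theorem}

\begin{proof}
Only the lower bounds need proof. The adversary follows Lemma \ref{lem:adv}, so one job of each type remains unstretched.

Let $m=3$ and $\varepsilon=r-1\le\frac1{16}$. Take two types with predictions $1$ and $v=1-4\varepsilon$, and two untyped jobs with predictions $6\varepsilon$ and $8\varepsilon$. The regular assignment
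$$\{1,v,6\varepsilon\},\qquad\{1,1\},\qquad\{v,v,8\varepsilon\}$$
has predicted loads $2r$, $2$ and $2$. Using unstretched jobs in its first set shows that $T\le2r$.

Every assignment with all predicted loads below $2+4\varepsilon$ has this form. Indeed, $3v\ge2+4\varepsilon$, so each machine has two typed jobs. The job $8\varepsilon$ fits only with $\{v,v\}$, and then the job $6\varepsilon$ fits only with $\{1,v\}$. By Lemma \ref{lem:adv}, the algorithm's makespan is at least
$$\min\{2+4\varepsilon,\ r(1+v)+6\varepsilon\}=2(r^2-3\varepsilon^2).$$

Now let $m\ge4$. Take three types with predictions $13$, $10$ and $4$, two untyped jobs $6$ and $18$, and $m-4$ untyped jobs $27$. The sets
$$\{13,10,4\},\qquad\{13,13\},\qquad\{10,10,6\},\qquad\{4,4,18\}$$
have predicted loads $27,26,26,26$. Since $26r\le27$, using unstretched jobs in the first set shows that $T\le27$.

If the algorithm creates a predicted load of at least $28\ge27r$, we are done. Otherwise each job $27$ is alone. The other jobs sum to $105$, so the other four predicted loads lie in $[24,27]$. The job $18$ thus lies in $\{18,6\}$ or in $\{18,4,4\}$.

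In the first case, the remaining three loads equal $27$. By parity each contains one job $13$, so each set is $\{13,10,4\}$. In the second case, some machine has exactly one job $13$, and its set can only be $\{13,10,4\}$. This uses the last job $4$, so the other two jobs $13$ share a machine, and we obtain the displayed assignment. Both assignments are regular, so the makespan is at least $27r$.
\end{proof}

Next we show that the optimal ratio can be approached efficiently for all $m$ and $\alpha$. The proof combines standard rounding \cite{HS87} with the game viewpoint of \cite{GMMW12,CYZ13}.

\begin{theorem}\label{thm:scheme}
For every fixed $\delta>0$, there is a deterministic polynomial-time algorithm that takes $m$, $\alpha$ and the predictions as input and has competitive ratio at most $\rho_m(\alpha)+\delta$.
\end{theorem}

\begin{proof}
Let $\eta\le\frac12$ be the reciprocal of an integer. It suffices to obtain the ratio $\rho_m(\alpha)+O(\eta)$. If $r\ge1/\eta$, then (\ref{eq:known}) gives $\rho_m(\alpha)\ge2-\frac1m-\eta$, and we use LS. So assume that $r<1/\eta$ and $n>m$. Scale so that $\max\{\max_jq_j,\,q(\mathcal J)/m\}=1$. Then $T\ge1$.

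As long as two jobs have predictions below $\eta^2$, merge them into one job, to be processed as a block. Merging preserves the error bound. At most one job with prediction below $\eta^2$ remains. We process it last, at a cost of at most $\eta$. Each merged job has actual length below $2\eta$. Adding the merged jobs by LS to an optimal schedule of the unmerged ones shows that the new optimum is at most $T+2\eta$.

Let $\tau=\eta^3$ and $\hat p_j=\tau\lceil p_j/\tau\rceil\le(1+\eta)p_j$. Consider the game in which jobs start at multiples of $\tau$ and have the lengths $\hat p_j$. Its payoff is the makespan divided by the optimal makespan under $\hat p$, or infinity if a job is unfinished at time $8/\eta$. A strategy for this game can be executed on the actual jobs, because at each multiple of $\tau$ the same jobs have ended under $p$ and under $\hat p$.

Any algorithm of ratio $\rho\le2$ yields a strategy of payoff at most $(1+2\eta)\rho$. Simulate it on the lengths $p'_j=\min\{\hat p_j,rq_j\}$, with its clock slowed by the factor $1+2\eta$. If it starts $J_j$ at time $t$, start $J_j$ at the first multiple of $\tau$ not before $(1+2\eta)t$. The job ends by time
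$$(1+2\eta)t+p'_j+2\tau\le(1+2\eta)(t+p'_j).$$
So its machine is free, and $p'_j$ is known, by the time the simulation needs them. The optimum under $p'$ is at most the optimum under $\hat p$. It is also at most $2r$, so the deadline $8/\eta$ is met. Thus the game has value at most $(1+2\eta)\rho_m(\alpha)$.

Classify the jobs by their ranges of possible rounded lengths. A position of the game is described by the time, the number of unstarted jobs of each class, the number of running jobs of each class and age, and the number of completed jobs of each length. For fixed $\eta$, this is a bounded number of counters, so there are polynomially many positions and moves. Each final payoff involves a bounded number of distinct lengths, and can be computed by dynamic programming over their multiplicities. Backward induction therefore finds an optimal strategy in polynomial time. The resulting makespan is at most
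$$(1+2\eta)\rho_m(\alpha)(1+\eta)(T+2\eta)+\eta=(\rho_m(\alpha)+O(\eta))T,$$
as required.
\end{proof}

\section{Randomized Scheduling}

An oblivious adversary cannot follow the rule of Lemma \ref{lem:adv}, but it can guess the rule's decisions with constant probability. Our lower bound gives it many chances to do so, one for each four machines.

\begin{theorem}\label{thm:rlb}
Let $m\ge4$, $k=\lfloor m/4\rfloor$ and $1<\alpha^2\le1+\frac1{18\cdot25^k}$. Then
$$\tilde\rho_m(\alpha)\ge\alpha^2-\left(\frac{342}{343}\right)^k(\alpha^2-1).$$
\end{theorem}

\begin{proof}
We build $k$ groups of twelve jobs, each job with an integer label. Group $i\in\{0,\dots,k-1\}$ has three types, whose labels are $25^i$ times $1$, $3$ and $-4$. It also has three untyped jobs, whose labels are $25^i$ times $-2$, $-6$ and $8$. Let $N=6\cdot25^k$. A job with label $l$ has prediction $N+4l$ if it is typed, and $N+4l-1$ otherwise. We add $m-4k$ jobs with prediction $3N$.

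Consider an assignment with all predicted loads at most $3N$. The added jobs are alone. Every other prediction exceeds $3N/4$, so each of the other $4k$ machines has exactly three jobs. The labels on such a machine have sum at most zero. Since all labels together sum to zero, each of these sums is zero.

A sum $\sum_ia_i25^i$ with integers $|a_i|\le24$ vanishes only if all $a_i$ vanish. Hence no machine has exactly one job of a group, and each triple lies within one group. Up to the factor $25^i$, the possible triples are
$$\{1,3,-4\},\quad\{1,1,-2\},\quad\{3,3,-6\},\quad\{-4,-4,8\},\quad\{-2,-6,8\}.$$
Each group uses the first triple, since it has an odd number of jobs labelled $1$. It uses each of the others at most once. So the assignment is regular for the types of every group, and its mixed machines have predicted load $3N$. Every other assignment has a predicted load of at least $3N+1\ge3Nr$. In particular, every schedule has makespan at least $3N$.

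Independently for each type, stretch a uniformly random proper subset of its three jobs. Each group then has $7^3=343$ equally likely patterns. For every outcome, $T=3N$: use the first four triples in each group, with unstretched jobs in the first. The other three have load at most $r(3N-1)\le3N$.

Fix a deterministic algorithm, and run the rule of Lemma \ref{lem:adv} on its starts, separately for each group. Say that a group {\it agrees} if its pattern coincides with all decisions of its rule. If some group agrees, the makespan is at least $3Nr$.

Reveal the lengths in the order in which the jobs start, breaking ties by machine index. The lengths revealed so far determine the next job and its machine. Let $V_i=0$ if a revealed length in group $i$ differs from the rule's decision. Otherwise let $V_i=1/n_i$, where $n_i$ counts the patterns of group $i$ that are consistent with the revealed lengths.

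Suppose that $V_i>0$ and that a typed job of group $i$ starts. Let $n_i'$ of the $n_i$ patterns match the new decision. We have $n_i'\ge1$, since the rule never stretches three jobs of a type. The conditional expectation of the new value of $V_i$ is $(n_i'/n_i)(1/n_i')=1/n_i$, and no other $V_j$ changes. Hence $\prod_i(1-V_i)$ is a martingale. It begins at $(342/343)^k$ and ends as the indicator that no group agrees.

The expected makespan is therefore at least $3N\bigl(r-(342/343)^k(r-1)\bigr)$. Averaging over the random choices of a randomized algorithm, as in Yao's principle \cite{Yao77}, completes the proof.
\end{proof}

Conversely, an exponentially small fraction of the loss can always be avoided when $\alpha^2\le2$. We make no claim about the running time of the following algorithm.

\begin{theorem}\label{thm:rub}
For $m\ge2$ and $1<\alpha^2\le2$,
$$\tilde\rho_m(\alpha)\le\alpha^2-\frac{\alpha^2-1}{512\,m^7(2e)^{4m}}.$$
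The bound is achieved by a random assignment fixed at time zero. Consequently, $\tilde\rho_m(\alpha)=\alpha^2-2^{-\Theta(m)}(\alpha^2-1)$ under the assumptions of Theorem \ref{thm:rlb}.
\end{theorem}

\begin{proof}
Scale so that $h=1$. Then $1\le q(\mathcal J)\le m$. Put
$$\varepsilon=r-1,\qquad\xi=\frac{(2e)^{-m}}m,\qquad\beta=\frac{\xi^2}m,\qquad\gamma=\frac\beta{8m},\qquad\kappa=\frac{\beta\gamma}{16}.$$
We prove the ratio $r-\kappa\varepsilon/4$, which is the stated bound.

Call an assignment $\sigma$ {\it good} if all its predicted loads are at most $1+\kappa\varepsilon$. Call the job set of a machine {\it full} if its predicted load is at least $1-\gamma\varepsilon$. Every assignment has a full set. Let $U(\sigma)$ be the union of the full sets of $\sigma$. For good $\sigma$ and $\sigma'$, define
$$\omega(\sigma',\sigma)=\min\{q(S\cap U(\sigma)):S\text{ is a full set of }\sigma'\}\in[0,2].$$

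We claim that there is a random good assignment $\sigma'$ with $\mathbb E\,\omega(\sigma',\sigma)\ge\beta$ for every good $\sigma$. By the minimax theorem, it suffices to prove $\mathbb E\,\omega(\sigma',\sigma)\ge\beta$ when $\sigma$ and $\sigma'$ are drawn independently from an arbitrary common distribution on good assignments.

Choose $k$ uniformly from $\{1,\dots,m\}$, and draw $k$ jobs independently with probabilities $q_j/q(\mathcal J)$. An assignment {\it fits} this sample if it has exactly $k$ full sets and each contains a sampled job. A fixed assignment with $k$ full sets fits with probability at least
$$\frac1m\cdot\frac{k!}{(2m)^k}\ge\frac1m\left(\frac k{2em}\right)^k\ge\xi.$$
By conditioning on the sample and applying Jensen's inequality, both $\sigma$ and $\sigma'$ fit with probability at least $\xi^2$. In that event, every full set of $\sigma'$ contains a sampled job from $U(\sigma)$. For fixed $\sigma$ and $\sigma'$, this has probability at most $m\,\omega(\sigma',\sigma)$. Hence $\mathbb E\,\omega\ge\xi^2/m$, which proves the claim.

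The algorithm uses an optimal assignment for $q$ with probability $\frac12$, and the random assignment $\sigma'$ otherwise. Its expected makespan is at most $r(1+\kappa\varepsilon/2)$. If $T>1+\kappa\varepsilon$, its ratio is therefore at most $r-\kappa\varepsilon/4$.

Suppose that $T\le1+\kappa\varepsilon$. Then an optimal assignment $\sigma$ for $p$ is good, and each of its full sets $S$ has $p(S)-q(S)\le2\gamma\varepsilon$. Thus $p(U(\sigma))-q(U(\sigma))\le\beta\varepsilon/4$. Since $\omega\le2$, the claim gives $\omega(\sigma',\sigma)\ge\beta/2$ with probability at least $\beta/4$. In that event, each full set $S$ of $\sigma'$ satisfies
$$p(S)\le q(S)+\varepsilon\left(q(S)-\frac\beta2\right)+\frac{\beta\varepsilon}4\le r(1+\kappa\varepsilon)-\gamma\varepsilon.$$
The other sets have load at most $r(1-\gamma\varepsilon)$, so they obey the same bound. The expected makespan is then at most
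$$r\left(1+\frac{\kappa\varepsilon}2\right)-\frac{\beta\gamma\varepsilon}8\le r-\kappa\varepsilon.$$
Since $T\ge1$, the theorem follows.
\end{proof}

\end{document}
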